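# Total variation thresholds for the independence of occurrence/exposure rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt and Lemvig showed that occurrence/exposure rates on shrinking bins are asymptotically normal, and independent at distinct time points, in the sense of weak convergence. We study when the independence also holds in total variation. Consider $n$ copies of a Markov jump process with Lipschitz intensities and censoring hazard, and bins of width $\Delta\to0$ with $n\Delta\to\infty$. We work on a compact interval where the transition of interest, and some other movement into or out of its risk set, both have positive rate. For an explicit constant $c_*$, the table of rates approaches a vector of independent normal variables in total variation if $\liminf n\Delta^3/\log n>c_*$. It is asymptotically singular to every product measure if $\limsup n\Delta^3/\log n<c_*$, which includes every bin width allowed by their theorem. We also find the sharp threshold for the number of equally spaced time points and, under similar regularity, the semi-Markov threshold up to logarithmic factors.

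## 1 Introduction

The Poisson regression estimate of a transition intensity is a table of occurrence/exposure (OE) rates, one for each cell of a grid. For intensities that are constant on the cells of a fixed grid, it is classical that these rates are asymptotically normal and independent [1, 7]. Bladt and Lemvig [4] let the grid shrink. For a Markov process and a bin width $\Delta$ with $n\Delta\to\infty$ and $n\Delta^3\to0$, they prove a pointwise central limit theorem. Their Corollary 2.4 adds that the rates at two fixed time points have independent limits, and their Corollary 3.4 does the same for semi-Markov processes.

These results concern weak convergence of one or two rates. To treat the table as a vector of independent variables, whatever statistic is computed from it, one needs an approximation in total variation. For a random vector $\xi$, put
$$
\operatorname{dep}(\xi)=\inf\{d_{\rm TV}(\mathcal L(\xi),Q): Q\text{ a product probability measure}\}\in[0,1].
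$$
We determine how far the independence in [4] extends in this sense. Our Markov results assume Lipschitz intensities and censoring hazard, and positive rates for both the transition of interest and some other movement affecting its risk set.

- The whole table passes from $\operatorname{dep}\to1$ to $\operatorname{dep}\to0$ at $n\Delta^3=c_*\log n$.
- In the range of bin widths used in [4], two adjacent rates already have $\operatorname{dep}\to1$.
- In that range, $K\to\infty$ equally spaced rates pass from independence to singularity at $K\log K=C_*n\Delta^2$.
- Two rates at fixed times, with correlated at-risk indicators, have $\operatorname{dep}\to0$ if and only if $n\Delta^2\to\infty$.

Both constants are explicit. The cause of the dependence is arithmetic: a rate times its exposure is an integer, and neighbouring exposures are nearly equal.

We are not aware of earlier total variation results for tables of OE rates, but the ingredients have precedents. Lattice effects on the distribution function of a single statistic are studied in [2] and [6]. Our use of Poisson summation follows the idea of the smoothing parameter of a lattice [9]. Integrality was used to extract information from published aggregates in [10], and the recursion in Proposition 2.6 is a form of unwrapping by finite differences, as in [3].

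Section 2 treats Markov processes, Section 3 treats semi-Markov processes, and Section 4 lists what remains open. The two theorems are proved in the main text and the other statements in Appendix A. Appendix B contains two general lemmata on Hellinger distance.

Throughout, we observe $n$ iid copies of a finite-state jump process $Z$, censored at an independent time $R$. Moving censored individuals to an extra absorbing state gives a process $Z^{\mathtt c}$. We fix states $j\ne k$, write $\mu=\mu_{jk}$, and call an individual *at risk* when $Z^{\mathtt c}=j$. For a cell $I_m$, let $O_m$ be the number of observed jumps from $j$ to $k$ in the cell and $E_m$ the total time at risk in it. Put $\hat\mu_m=O_m/E_m$, with $0/0=0$, and
$$
\bar O_m=\mathbb EO_m,\quad \bar E_m=\mathbb EE_m,\quad \bar\mu_m=\bar O_m/\bar E_m,\quad \tilde O_m=O_m-\bar O_m,\quad \tilde E_m=E_m-\bar E_m .
$$
We write $\chi(x)=e^{2\pi\mathrm ix}$, $\mathbf e_l$ for unit vectors, and $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ for finite measures. Positive constants $c,C$ may change between occurrences. Limits are taken as $n\to\infty$.

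## 2 The Markov model

### 2.1 Model specification

Let $Z$ be Markov with intensities $\mu_{gg'}$, let $\gamma$ be the hazard rate of $R$, and put $p^{\mathtt c}_g(t)=\mathbb P(Z^{\mathtt c}_t=g)$. Define
$$
a=p_j^{\mathtt c}\mu,\qquad b=p_j^{\mathtt c}\Big(\gamma+\sum_{g\ne j,k}\mu_{jg}\Big)+\sum_{g\ne j}p_g^{\mathtt c}\mu_{gj}.
$$
Thus $a$ is the rate of observed jumps from $j$ to $k$, and $b$ is the rate of all other movements into or out of the risk set. Fix a compact interval $J\subset(0,\infty)$ of length $|J|>0$. The following is assumed throughout this section.

**(M)** Near $J$, the hazard $\gamma$ and all intensities exist and are Lipschitz. On $J$, we have $a>0$ and $b>0$.

Given $a>0$, a positive censoring hazard suffices for $b>0$.

### 2.2 Occurrence/exposure rates for the Markov model

The cells are $I_m=[(m-1)\Delta,m\Delta)$, where always $\Delta\to0$ and $N:=n\Delta\to\infty$. One individual contributes at most $d:=\Delta$ to an exposure. Uniformly over cells in $J$,
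$$
\begin{gathered}
\bar O_m\asymp\bar E_m\asymp N,\qquad \operatorname{Var}O_m\le CN,\qquad \operatorname{Var}E_m\asymp Nd,\\
|\bar\mu_m-\bar\mu_{m'}|\le C|\mathbf v|\quad\text{if }I_{m'}=I_m+\mathbf v .
\end{gathered}\tag{1}
$$
Indeed, $\bar O_m=n\int_{I_m}a$ and $\bar E_m=n\int_{I_m}p_j^{\mathtt c}$, and an individual's jumps near $J$ are dominated by a homogeneous Poisson process. Also $\operatorname{Var}E_m=n\Delta^2(p_j^{\mathtt c}(1-p_j^{\mathtt c})+O(\Delta))$, and (M) implies $0<p_j^{\mathtt c}<1$ on $J$.

Our lower bounds start from the identity
$$
\hat\mu_m\bar E_m=O_m-\bar\mu_m\tilde E_m-\varepsilon_m,\qquad \varepsilon_m=(\hat\mu_m-\bar\mu_m)\tilde E_m. \tag{2}
$$
Since $O_m$ is an integer, the rate reveals $\bar\mu_m\tilde E_m$ modulo one, up to the error $\varepsilon_m$.

### 2.3 Main results

We keep every $r$th bin, so that $r=1$ gives the whole table.

**Theorem 2.1 (Independence threshold (Markov)).** *Assume (M). Let $r=r_n\ge1$ be integers with $h:=r\Delta\to0$, and let $\hat{\boldsymbol\mu}=(\hat\mu_m: I_m\subset J,\ r\text{ divides }m)$. Put*
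$$
v_r=\mu^2\Big(a+b-\frac{5a+2b}{6r}\Big),\qquad \Lambda_n=\frac{4\pi^2\,n\Delta^2h\,\min_Jv_r}{\log(1/h)} .
$$

*(i) If $\liminf\Lambda_n>1$, then $d_{\rm TV}\big(\mathcal L(\hat{\boldsymbol\mu}),\bigotimes_m\mathcal N(\bar\mu_m,\bar\mu_m/\bar E_m)\big)\to0$.*

*(ii) If $\limsup\Lambda_n<1$, then $\operatorname{dep}(\hat{\boldsymbol\mu})\to1$.*

The proof uses two lemmata. The first relies only on (1), on $N\to\infty$, and on the individual exposures being iid and at most $d\to0$. It therefore applies in Section 3 as well.

**Lemma 2.2 (Integer relations).**

1. *We have $\mathbb E[|\varepsilon_m|\wedge1]\le C\sqrt d$.*
2. *Let $(\kappa_m)$ be integers, depending on $n$ and indexed by cells in $J$, with $\kappa_{m_0}=1$ for some $m_0$. Write $\|\kappa\|=\sum|\kappa_m|$. If*
$$
\|\kappa\|^2\Big(d+\frac1N\Big)\to0\quad\text{and}\quad\Big(1+\frac1{Nd}\Big)\operatorname{Var}\Big(\sum_m\kappa_m\bar\mu_mE_m\Big)\to0,
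$$
*then $\operatorname{dep}(\hat\mu_m:\kappa_m\neq0)\to1$.*

For the second lemma, put $\nu=nh$ and $\sigma^2=n\Delta^2h$, and fix an integer $L\ge1$. A *window* is an interval $[s_0,s_0+Lh)$ ending with a bin in $J$. Within it we relabel $I_l=[s_0+lh-\Delta,s_0+lh)$ for $l=1,\dots,L$. Let $O$ and $E$ be the corresponding vectors, and put
$$
W_l=E_l/\Delta-\#\{\text{individuals at risk at }s_0\},\qquad F_\omega(s)=\sum_{l=1}^L\omega_l\frac{|I_l\cap(s,\infty)|}{\Delta}.
$$
Primes denote moments conditional on the observed history $\mathcal G_{s_0}$. Given this history, $(O,W)$ is a sum of independent individual contributions $(X_i,W_i)\in\mathbb N_0^L\times[-1,1]^L$. A contribution vanishes unless the individual jumps in the window.

Let $\delta$ be the largest absolute difference between the empirical and true state probabilities at $s_0$, and let $\Gamma=\{\delta\le h^{-1/4}n^{-1/2}\}$. Then $\mathbb E\delta^2\le C/n$, and $\delta\to0$ on $\Gamma$. Hoeffding's inequality gives $\mathbb P(\Gamma^c)\le C\exp(-2h^{-1/2})$.

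**Lemma 2.3 (Covariance in a window).** *Evaluate $\mu,a,b,v_r$ at $s_0$. The following holds uniformly over windows and on $\Gamma$.*

1. *Uniformly in $\theta,\omega\in\mathbb R^L$,*
$$
\operatorname{Var}'(\theta\cdot O+\omega\cdot W)=(1+o(1))\,n\int_{s_0}^{s_0+Lh}\Big[a\Big(F_\omega-\sum_l\theta_l1_{I_l}\Big)^2+bF_\omega^2\Big]\mathrm ds\asymp N|\theta|^2+\nu|\omega|^2 .
$$
2. *Let $L\ge L_0:=\lceil3+\max_Ja/(4b)\rceil$ and let $n$ be large. If $\omega\in\mathbb Z^L$ and $\omega_L\ne0$, the integral is at least $hv_r/\mu^2$. Equality holds for $\omega=\mathbf e_L-\mathbf e_{L-1}$ and $\theta=(\mathbf e_{L-1}+\mathbf e_L)/2$.*

*Proof of Theorem 2.1.* **(i)** The hypothesis gives $\sigma\to\infty$. Hence, for large $n$, we have $N\ge h^{-2}$ and $N\le\nu\le N^2$. Also $\sigma^2/N=\Delta h\to0$. Take $L=L_0$ if $\Delta\sigma\le1$, and $L=1$ otherwise. Consider the window ending with a given retained bin. We apply Lemma B.2 conditionally on $\mathcal G_{s_0}$, on $\Gamma$.

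Condition (S1) follows from Poisson domination and $\delta\to0$, and (S2) from Lemma 2.3. Each of the $\asymp n$ individuals at risk at $s_0$ can make its only jump in the window from $j$ to $k$ in the second half of $I_l$. The density of that jump time is bounded below, which gives (S3) with $\epsilon_{il}=c\Delta$ for these individuals.

For (S4), write
$$
V=O_L-\bar\mu_L'E_L=M+\sum_i\int_{I_L}(\mu(s)-\bar\mu_L')1\{Z_s^{\mathtt c,i}=j\}\,\mathrm ds .
$$
The martingale increment $M$ has conditional variance $\bar O_L'$ and is uncorrelated with everything before $I_L$. Each integral is $O(\Delta^2)$, and it takes a $\mathcal G_{s_0}$-measurable value except with conditional probability $O(h)$. So their sum has conditional variance $O(\Delta^2\sigma^2)$. This proves (S4) when $\Delta\sigma\le1$, and (S4) is void when $L=1$.

If $L=L_0$, Lemma 2.3 and $\bar\mu'_l=\mu(s_0)+O(h)$ show that the quantity $\tau^2$ in Lemma B.2 is at least $(1-o(1))\sigma^2\min_Jv_r$. If $L=1$, then $\tau^2\ge c\sigma^2\ge ch^{-2}$. In both cases the bound of Lemma B.2 is $o(h)$, because $\liminf\Lambda_n>1$ and $N\ge h^{-2}$.

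It remains to replace the conditional normal law in that lemma by $Q_L=\mathcal N(\bar\mu_L,\bar\mu_L/\bar E_L)$. The conditional mean number at risk at time $s$ is $np_j^{\mathtt c}(s)+O(n\delta)$, so
$$
\bar E_L'=\bar E_L(1+O(\delta)),\qquad \bar\mu_L'=\bar\mu_L+O(\Delta\delta),\qquad \operatorname{Var}'V=\bar O_L'(1+O(h)).
$$
By (5), the squared Hellinger distance between the two normal laws is $O(N\Delta^2\delta^2+\delta^2+h^2)$, which has expectation $O(h^2)$. Adding the contribution of $\Gamma^c$, we obtain, uniformly over windows,
$$
\mathbb E\,H^2\big(\mathcal L(\hat\mu_L\mid\mathcal G_{s_0},\hat\mu_1,\dots,\hat\mu_{L-1}),Q_L\big)=o(h). \tag{3}
$$
The conditioning determines all earlier retained rates, and there are $O(1/h)$ retained bins. Lemma B.1 now gives (i).

**(ii)** Passing to subsequences, we may assume that $\sigma\to0$ or that $\sigma$ is bounded away from zero.

Suppose $\sigma\to0$. An individual's exposures in $I_m$ and $I_{m+r}$ differ by at most $\Delta$, and they differ with probability $O(h)$. Together with (1), this gives
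$$
\operatorname{Var}(\bar\mu_mE_m-\bar\mu_{m+r}E_{m+r})\le C\sigma^2 .
$$
Since $\sigma^2/(Nd)=h\to0$, Lemma 2.2 yields $\operatorname{dep}(\hat\mu_m,\hat\mu_{m+r})\to1$. Adding coordinates cannot decrease $\operatorname{dep}$, so this case is done.

Now suppose $\sigma\ge c$, and note that $\sigma^2\le C\log(1/h)$. Put $v_*=\min_Jv_r$. Choose $\epsilon>0$ so small that, for large $n$,
$$
\rho:=\exp(-2\pi^2(1+2\epsilon)\sigma^2v_*)\ge h^{1/2-\epsilon}.
$$
The functions $v_r$ are Lipschitz and bounded below, uniformly in $r$. For fixed $L\ge L_0$, we can therefore find $K'\asymp1/h$ disjoint windows in $J$, made of retained bins, on which $v_r\le(1+\epsilon)v_*$.

In each window put $\mu_0=\mu(s_0)$ and $A_l=\hat\mu_l\bar E_l$, and define
$$
\begin{aligned}
\psi_1&=\chi\big(A_{L-1}+\tfrac12\mu_0\Delta(A_{L-1}-\bar O_{L-1})\big),&\zeta_1&=\mu_0\big(-\tilde E_{L-1}+\tfrac12\Delta\tilde O_{L-1}\big),\\
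\psi_2&=\chi\big(-A_L+\tfrac12\mu_0\Delta(A_L-\bar O_L)\big),&\zeta_2&=\mu_0\big(\tilde E_L+\tfrac12\Delta\tilde O_L\big).
\end{aligned}
$$
Each $\psi_i$ is a function of a single rate. By (1), (2) and Lemma 2.2,
$$
\mathbb E|\psi_i-\chi(\zeta_i)|\le C(\sqrt\Delta+h\sqrt n\,\Delta)\le C\sqrt h\,(1+\sigma)=o(\rho). \tag{4}
$$

Given $\mathcal G_{s_0}$, each of $\zeta=\zeta_2$ and $\zeta=\zeta_1+\zeta_2$ is a constant plus independent terms whose third absolute moments sum to $O(\Delta^3\nu)=o(1)$. Expanding the logarithms of their characteristic functions gives
$$
\mathbb E'\chi(\zeta)=\exp\big(2\pi\mathrm i\,\mathbb E'\zeta-2\pi^2\operatorname{Var}'\zeta+o(1)\big).
$$
Transition probabilities change by $O(h)$ across a window. Hence, on $\Gamma$,
$$
\mathbb E'(\zeta_1+\zeta_2)=O(n\delta\Delta h)=O(\sigma h^{1/4})=o(1).
$$
Lemma 2.3 gives
$$
\operatorname{Var}'(\zeta_1+\zeta_2)=(1+o(1))\sigma^2v_r(s_0),\qquad \operatorname{Var}'\zeta_2\ge(1-o(1))(L-1)\mu_0^2\,b(s_0)\,\sigma^2 .
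$$
Fix $L$ large enough. Then, for large $n$ and on $\Gamma$,
$$
\operatorname{Re}\mathbb E'\chi(\zeta_1+\zeta_2)\ge\rho,\qquad|\mathbb E'\chi(\zeta_2)|\le\rho/2 .
$$

Let $Q$ be any product measure, depending on $n$. In each window let $z$ be the mean of $\psi_1$ under $Q$, so that $|z|\le1$. Set
$$
S=\sum_{\text{windows}}\operatorname{Re}\big[(\psi_1-z)\psi_2\big].
$$
Under $Q$ the summands are bounded, independent and centred, so $S$ is $O(\sqrt{K'})$ in probability.

Under $\mathbb P$, replacing $\psi_i$ by $\chi(\zeta_i)$ changes $S$ by $o_{\mathbb P}(K'\rho)$, by (4). With probability tending to one, $\Gamma$ holds in every window, and each new summand then has conditional mean at least $\rho/2$. The deviations from the conditional means are bounded martingale differences. Therefore
$$
S\ge K'\rho\,(1/2-o_{\mathbb P}(1))-O_{\mathbb P}(\sqrt{K'}).
$$
Since $\sqrt{K'}\rho\to\infty$, the event $\{S>K'\rho/4\}$ has probability tending to one under $\mathbb P$ and to zero under $Q$. ∎

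The next two corollaries describe how far Corollary 2.4 of [4] extends. In the first, (i) and (ii) refer to the conclusions of Theorem 2.1.

**Corollary 2.4 (Many time points).** *Assume (M), and put*
$$
c_*=\frac1{2\pi^2\min_J\mu^2(a+4b)},\qquad C_*=4\pi^2|J|\min_J\mu^2(a+b).
$$

1. *For the whole table, (i) holds if $\liminf n\Delta^3/\log n>c_*$, and (ii) holds if $\limsup n\Delta^3/\log n<c_*$.*
2. *Let $n\Delta^3\to0$, and let $K\to\infty$ be the number of retained bins. Then (i) holds if $\limsup K\log K/(n\Delta^2)<C_*$, and (ii) holds if $\liminf K\log K/(n\Delta^2)>C_*$.*

**Corollary 2.5 (Two time points).** *Assume (M).*

1. *If $n\Delta^3\to0$, then $\operatorname{dep}(\hat\mu_m,\hat\mu_{m+1})\to1$ for adjacent bins in $J$.*
2. *Let $s<t$ be fixed interior points of $J$, lying in bins $m(s)$ and $m(t)$. Suppose that $1\{Z_s^{\mathtt c}=j\}$ and $1\{Z_t^{\mathtt c}=j\}$ have nonzero covariance. Then $\operatorname{dep}(\hat\mu_{m(s)},\hat\mu_{m(t)})\to0$ if and only if $n\Delta^2\to\infty$.*

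Slightly inside the range of [4], the dependence has a concrete form. The rates and two consecutive counts determine all later counts and exposures in $J$, with no knowledge of the model.

**Proposition 2.6 (Recovering the counts).** *Assume (M), $n\Delta/\log n\to\infty$ and $n\Delta^3\log n\to0$. With probability tending to one, for all triples of consecutive bins in $J$, the count $O_{m+1}$ is the integer nearest to*
$$
\hat\mu_{m+1}\Big(\frac{2O_m}{\hat\mu_m}-\frac{O_{m-1}}{\hat\mu_{m-1}}\Big).
$$
*This remains true if the rates are rounded with relative errors that are uniformly $o(1/(n\Delta))$.*

## 3 The semi-Markov model

### 3.1 Model specification

Let $Z$ be semi-Markov with duration process $U$, so that $\mu=\mu_{jk}(t,u)$. Put $p_j^{\mathtt c}(t,u)=\mathbb P(Z_t^{\mathtt c}=j,U_t\le u)$. Now $J$ is a compact rectangle with nonempty interior in $\{(t,u):0<u<t\}$.

**(SM)** Near $J$, the functions $\mu$ and $\partial_2p_j^{\mathtt c}$ exist and are positive and Lipschitz. The other intensities out of $j$ and the censoring hazard exist and are bounded there.

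### 3.2 Occurrence/exposure rates for the semi-Markov model

The cells $I_m$ form a regular grid of boxes with sides $\Delta^{(1)},\Delta^{(2)}\to0$. Let $d$ be the shorter side, $D$ the longer side, and $N=ndD$.

A sojourn in $j$ that starts at time $x$, its *cohort*, follows the line $u=t-x$. For a function $f$ on the plane, put
$$
\mathcal Bf(x,t)=\int_{-\infty}^tf(s,s-x)\,\mathrm ds,\qquad\mathcal Af(x)=\mathcal Bf(x,\infty).
$$
The time $\mathcal A1_{I_m}(x)$ needed to cross a cell is a trapezoidal function of $x$, with height $d$, base $D+d$ and slopes $\pm1$.

For large $n$, an individual crosses a given cell in $J$ at most once. It enters with probability $O(D)$, and it spends at least $d/2$ there with probability at least $cD$. Moreover, $\bar O_m=n\int_{I_m}\mu\,\partial_2p_j^{\mathtt c}$ and $\bar E_m=n\int_{I_m}\partial_2p_j^{\mathtt c}$. Hence (1) holds again.

### 3.3 Main results

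**Theorem 3.1 (Independence threshold (semi-Markov)).** *Assume (SM), and let $\hat{\boldsymbol\mu}=(\hat\mu_m:I_m\subset J)$. Put $\ell_n=1$ if $D/d$ is an integer, and $\ell_n=(\log n)^4$ otherwise.*

*(i) If $Nd^2/(\log n)^6\to\infty$, then*
$$
d_{\rm TV}\Big(\mathcal L(\hat{\boldsymbol\mu}),\ \bigotimes_m\mathcal N\big(\bar\mu_m,\operatorname{Var}(O_m-\bar\mu_mE_m)/\bar E_m^2\big)\Big)\to0 .
$$

*(ii) If $N/\ell_n\to\infty$ and $Nd^2\ell_n\to0$, then $\operatorname{dep}(\hat{\boldsymbol\mu})\to1$.*

The grid conditions of Theorem 3.1 in [4] amount to $N\to\infty$ and $ND^2\to0$. Part (ii) covers all such grids with an integer side ratio, and all grids that meet these conditions with a factor $(\log n)^4$ to spare. For square cells the threshold is $d=n^{-1/4}$, up to logarithms.

For part (ii) we need an integer combination of cells to which every cohort contributes almost nothing. The next lemma constructs one by Diophantine approximation of $D/d$.

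**Lemma 3.2 (Cancellation along cohorts).** *Assume (SM) and $N\to\infty$. For large $n$ there are integers $(\kappa_m)$, indexed by cells in $J$, with $\kappa_{m_0}=1$ for some $m_0$ and*
$$
\|\kappa\|^2\le C\ell_n,\qquad\operatorname{Var}\Big(\sum_m\kappa_m\bar\mu_mE_m\Big)\le C\ell_nNd^2 .
$$

*Proof of Theorem 3.1.* **(i)** Order the cells by time, and within a time column by duration. Fix a cell and drop its index. Let $\mathcal H$ be generated by the observed paths, each stopped when it first enters this cell while at risk. Primes now denote moments given $\mathcal H$.

A sojourn that starts within the current column is too short to reach $J$ in that column. So $\mathcal H$ determines all earlier rates. Given $\mathcal H$, the entrants move independently along their cohort lines.

By Chebyshev's inequality, outside an event of probability $O(1/(nD))=O(d/N)$ there are at most $CnD$ entrants, and at least $cnD$ of them have crossing time at least $d/2$. We work outside this event.

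Let $X_i$ be the occurrence of entrant $i$, and let $dW_i$ be its exposure minus its crossing time. We apply Lemma B.2 with $L=1$ and $\nu=N$. Bounded hazards give (S1). A jump to $k$ during the last $d/2$ units of a crossing gives (S3), with weight $cd$ for each of the $cnD$ entrants above. For these entrants,
$$
\operatorname{Var}'(\theta X_i+\omega W_i)\ge\tfrac34\mathbb E'(\theta X_i+\omega W_i)^2\ge cd(\theta^2+\omega^2),
$$
which gives (S2). Condition (S4) is void. Thus
$$
H^2\Big(\mathcal L(\hat\mu\mid\mathcal H),\ \mathcal N\big(\bar\mu',\operatorname{Var}'(O-\bar\mu'E)/\bar E'^2\big)\Big)\le C(\log n)^6/N+e^{-cNd^2}.
$$

Put $V=O-\bar\mu E$. Each of $\bar E'$, $\mathbb E'V$ and $\operatorname{Var}'V$ is a sum of $n$ iid terms that vanish unless the individual enters the cell. The terms are bounded by $d$, $CdD$ and $Cd$, respectively. Therefore
$$
\operatorname{Var}\bar E'\le CNd,\qquad\mathbb E(\mathbb E'V)^2\le CNdD^2,\qquad\operatorname{Var}(\operatorname{Var}'V)\le CNd .
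$$
We also have $\operatorname{Var}V=\mathbb E\operatorname{Var}'V+O(NdD^2)\asymp N$ and $\bar\mu'-\bar\mu=\mathbb E'V/\bar E'$. The conditional standard deviations of $V$ and $O-\bar\mu'E$ differ by $O(\sqrt N|\bar\mu'-\bar\mu|)$.

By (5), passing to the normal law in the theorem therefore costs $O(dD^2+d/N)$ in expected squared Hellinger distance. There are $O(1/(dD))=O(n)$ cells, so the sum in Lemma B.1 is at most
$$
C\Big(\frac{(\log n)^6}{NdD}+ne^{-cNd^2}+D\Big)\to0 .
$$

**(ii)** We have $(\ell_nd)^2=(Nd^2\ell_n)(\ell_n/N)\to0$. Hence $\ell_n(d+1/N)\to0$ and $\ell_n(Nd^2+d)\to0$. The integers of Lemma 3.2 thus satisfy both conditions of Lemma 2.2. ∎

## 4 Discussion and further work

Our results do not contradict [4] and do not affect its pointwise confidence intervals. They show that, under (M), the undersmoothing condition $n\Delta^3\to0$ is incompatible with independence of the table in total variation. The same is true of the usual bias–variance choice $\Delta\asymp n^{-1/3}$.

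The effect need not be small at realistic sizes. Take annual bins, a rate of one per cent, and 1000 occurrences and 1000 other movements per bin. Then $\sigma^2v_1=1/12$, and the asymptotic formula for $\mathbb E[\psi_1\psi_2]$ gives $e^{-\pi^2/6}\approx0.19$.

Several questions remain open. We have not treated the critical case $\Lambda_n\to1$, or models in which $b$ vanishes. Theorem 3.1 leaves a logarithmic gap, and we do not know whether its exact threshold depends on the arithmetic of $D/d$. It would also be useful to know when the counts can be recovered without the two starting values in Proposition 2.6.

## Appendix A: Additional proofs

*Proof of Lemma 2.2.* 1. Chebyshev's inequality gives $\mathbb P(E_m<\bar E_m/2)\le Cd/N$. Outside this event,
$$
|\varepsilon_m|\le2|O_m-\bar\mu_mE_m|\,|\tilde E_m|/\bar E_m .
$$
By (1) and Cauchy–Schwarz, the right side has mean $O(\sqrt d)$.

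2\. Let $\lambda=\lceil(Nd)^{-1/2}\rceil$, so that $\lambda^2\le2+2/(Nd)$. Define
$$
\xi_1=\chi(\lambda\hat\mu_{m_0}\bar E_{m_0}),\qquad\xi_2=\chi\Big(-\lambda\sum_{m\ne m_0}\kappa_m\hat\mu_m\bar E_m\Big).
$$
By (2), part 1 and the hypotheses, $\xi_1-\xi_2\to0$ in probability and $\xi_1=\chi(-\lambda\bar\mu_{m_0}\tilde E_{m_0})+o_{\mathbb P}(1)$.

The iid summands of $\lambda E_{m_0}$ are bounded by $\lambda d\to0$, and their total variance is at least $c$. Hence $\limsup|\mathbb E\xi_1^q|\le e^{-cq^2}$ for each integer $q$, so every weak limit of $\xi_1$ has a density on the circle. Every weak limit of $(\xi_1,\xi_2)$ is therefore atomless and carried by the diagonal.

Under a product measure, $\xi_1$ and $\xi_2$ are independent. Any weak limit is then a product measure, whose restriction to the diagonal is purely atomic. The two kinds of limit are mutually singular. The claim follows from compactness and the lower semicontinuity of $d_{\rm TV}$ under weak convergence. ∎

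*Proof of Lemma 2.3.* 1. Suppose an individual's only jump in the window occurs at time $s$. If it is from $j$ to $k$, then $\theta\cdot X_i+\omega\cdot W_i=\sum_l\theta_l1_{I_l}(s)-F_\omega(s)$. Any other movement into or out of $j$ gives $\pm F_\omega(s)$, and all other jumps give zero. Summed over individuals, the densities of the first two types of event are $n(a+o(1))$ and $n(b+o(1))$ on $\Gamma$. This produces the integral.

By Poisson domination, paths with several jumps contribute $O(h(N|\theta|^2+\nu|\omega|^2))$, and so do the squared means. It remains to find the order of the integral.

Put $k_l=\omega_l+\dots+\omega_L$ and $k_{L+1}=0$. The function $F_\omega$ equals $k_l$ on the gap of length $(r-1)\Delta$ before $I_l$, and it runs linearly from $k_l$ to $k_{l+1}$ on $I_l$. Thus $\int F_\omega^2\asymp h|\omega|^2$. Since $a,b>0$, the integral is of order $\Delta|\theta|^2+h|\omega|^2$.

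2\. The integral is minimised by $\theta_l=(k_l+k_{l+1})/2$, and the minimum is
$$
\Delta\sum_{l=1}^L\Big[(a+b)(r-1)k_l^2+\frac a{12}(k_l-k_{l+1})^2+\frac b3(k_l^2+k_lk_{l+1}+k_{l+1}^2)\Big].
$$
The $k_l$ are integers and $k_L\ne0$, so the last summand is at least $(a+b)(r-1)+a/12+b/3$.

If some $k_l$ with $l<L$ vanishes, the largest such $l$ contributes at least $a/12+b/3$. Otherwise each of the other $L-1$ summands is at least $b/3$, and $(L-1)b/3\ge a/12+b/3$. In both cases the sum is at least
$$
(a+b)(r-1)+a/6+2b/3=rv_r/\mu^2 .
$$
Equality holds when $k_L=1$ and all other $k_l$ vanish. ∎

*Proof of Corollary 2.4.* For $r=1$ we have $\Lambda_n=n\Delta^3/(3c_*\log(1/\Delta))$. This is increasing in $\Delta$ and tends to $c/c_*$ when $n\Delta^3=c\log n$, which proves part 1.

For part 2, note that $K\sim|J|/h$. Along subsequences with $r\to\infty$, we have $\Lambda_n\sim C_*n\Delta^2/(K\log K)$. Along subsequences with $r$ bounded, both quantities tend to zero. ∎

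*Proof of Corollary 2.5.* Part 1 is the case $\sigma\to0$, $r=1$ in the proof of Theorem 2.1(ii).

For part 2, suppose $n\Delta^2\to\infty$. Choose $r$ so that $h\to0$ and $\Lambda_n\to\infty$, and apply (3) to the window ending with $I_{m(t)}$. For large $n$ the rate $\hat\mu_{m(s)}$ is $\mathcal G_{s_0}$-measurable, so $\operatorname{dep}\to0$.

Conversely, suppose $n\Delta^2$ is bounded along a subsequence. Put $\lambda=\lceil(n\Delta^2)^{-1/2}\rceil$, and pass to a further subsequence on which $\lambda\sqrt n\Delta$ has a limit in $[1,\infty)$. By (2), Lemma 2.2 and the central limit theorem, the variables $\chi(\lambda\hat\mu_m\bar E_m)$ for $m=m(s),m(t)$ converge jointly to $(\chi(G_1),\chi(G_2))$. Here $(G_1,G_2)$ is centred normal with nonzero covariance. Hence $\mathbb E\chi(G_1+G_2)\ne\mathbb E\chi(G_1)\,\mathbb E\chi(G_2)$. The limit is not a product measure, which excludes $\operatorname{dep}\to0$. ∎

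*Proof of Proposition 2.6.* By Bernstein's inequality, with probability tending to one all $O_m$ and $E_m$ lie within a factor two of their means. The rates are then bounded above and away from zero, and the displayed expression equals
$$
O_{m+1}-\hat\mu_{m+1}(E_{m+1}-2E_m+E_{m-1}).
$$
The forward equation shows that $p_j^{\mathtt c}$ has a Lipschitz derivative, so the second difference has mean $O(n\Delta^3)$. Its iid summands are bounded by $2\Delta$ and are nonzero with probability $O(\Delta)$. By Bernstein's inequality, its largest absolute value over $m$ is
$$
O_{\mathbb P}\big(n\Delta^3+\sqrt{n\Delta^3\log n}+\Delta\log n\big)=o_{\mathbb P}(1).
$$
Relative errors of size $o(1/N)$ in the rates change the expression by $o(1)$. ∎

*Proof of Lemma 3.2.* Let $I_{m_0}$ contain the centre of $J$, and measure time from its left edge. Consider $f=\sum_mf_m1_{I_m}$, supported in a box in $J$ with sides at most $T=o(1)$ and time range in $[0,T]$. Only sojourns in progress at time $0$ meet the support. Their cohort has a bounded density, and given the cohort, their end time has a bounded density on $[0,T]$. Therefore
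$$
\operatorname{Var}\Big(\sum_mf_mE_m\Big)\le Cn\big(\|\mathcal Af\|_2^2+\|\mathcal Bf\|^2_{L^2(t\le T)}\big).\tag{A}
$$

*Construction.* For a translation $\mathbf v$ of the grid, put $\nabla_{\mathbf v}f=f-f(\cdot-\mathbf v)$. Let $\mathbf v_0$ be the step of length $d$ along the short side. Put $q_0=1$ and $q_i=\min(2^{2^{i-1}},\lceil D^{-1/3}\rceil)$, and let $p$ be the first index with $q_p=\lceil D^{-1/3}\rceil$. Then $q_i\le2q_{i-1}^2$ and $2^p\le C\log n$.

Apply Dirichlet's approximation theorem to $D/d$. For $1\le i\le p$, it gives a grid translation $\mathbf v_i$ whose two coordinates lie in $(0,2q_iD]$ and differ by at most $d/q_i$. Define
$$
f^{(0)}=\nabla_{\mathbf v_0}1_{I_{m_0}},\qquad f^{(i)}=\nabla_{\mathbf v_i}^2f^{(i-1)},\qquad f^{(p)}=\sum_m\kappa_m1_{I_m}.
$$
All translations are nonzero with nonnegative coordinates, so $\kappa_{m_0}=1$. Also $\|\kappa\|\le2\cdot4^p$. The support of $f^{(i)}$ lies in a box with sides $T_i:=2D+4D(q_1+\dots+q_i)\le Cq_iD$. In particular, $T_p=O(D^{2/3})$.

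*Complete crossings.* Under $\mathcal A$, a translation becomes a shift by the difference of its coordinates. The trapezoid $\mathcal A1_{I_{m_0}}$ is a signed sum of four ramps $(x-x_0)_+$. A second difference of a ramp with step $\epsilon$ has $L^2$ norm at most $|\epsilon|^{3/2}$. Differences commute, and each first difference at most doubles the norm. Hence
$$
\|\mathcal Af^{(i)}\|_2\le C4^i(d/q_i)^{3/2}.
$$
For $i=0$ this holds because the derivative of the trapezoid has norm $\sqrt{2d}$.

*Interrupted crossings.* Put $\alpha_i=\|\mathcal Bf^{(i)}\|_{L^2(t\le T_i)}$. On the two cells supporting $f^{(0)}$ we have $|\mathcal Bf^{(0)}|\le d$, and elsewhere $\mathcal Bf^{(0)}$ equals $0$ or $\mathcal Af^{(0)}$. Thus $\alpha_0^2\le Cd^3D$.

Forward translations do not increase the norm over $\{t\le T_i\}$, and $\mathcal Bf^{(i-1)}=\mathcal Af^{(i-1)}$ for $t\ge T_{i-1}$. It follows that
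$$
\alpha_i\le4\big(\alpha_{i-1}+\sqrt{T_i}\,\|\mathcal Af^{(i-1)}\|_2\big)\le4\alpha_{i-1}+C4^i\sqrt{d^3D/q_{i-1}} .
$$
The sum $\sum_{i<p}q_i^{-1/2}$ is bounded, so $\alpha_p\le C4^p\sqrt{d^3D}$. Since $q_p^{-3}\le D$, inequality (A) gives
$$
\operatorname{Var}\Big(\sum_m\kappa_mE_m\Big)\le C16^pNd^2 .
$$

*The weights $\bar\mu_m$.* Write $I_{m^+}=I_m+\mathbf v_0$. The variable $\sum_m\kappa_m(\bar\mu_m-\bar\mu_{m_0})E_m$ is a signed sum of at most $4^p$ terms of the form
$$
(\bar\mu_m-\bar\mu_{m_0})(E_m-E_{m^+})+(\bar\mu_m-\bar\mu_{m^+})E_{m^+}.
$$
By (1), and by (A) for translates of $f^{(0)}$, each term has variance $O(T_p^2nd^3+Nd^3)=O(Nd^2)$. As $16^p\le C(\log n)^4$, this proves the lemma for general $D/d$.

If $D/d$ is an integer, use the same argument with $p=1$, $q_1=1$ and $\mathbf v_1=(D,D)$. Then $\mathcal Af^{(1)}=0$, and no logarithm appears. ∎

## Appendix B: Hellinger bounds for ratios of sums

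We use that $H$ is a metric that contracts under measurable maps, and that $H^2$ is convex. For normal laws with comparable variances,
$$
H^2\big(\mathcal N(x_1,s_1^2),\mathcal N(x_2,s_2^2)\big)\le C\,\frac{(x_1-x_2)^2+(s_1-s_2)^2}{s_1^2}. \tag{5}
$$
The first lemma is a known criterion; see [8]. We include its short proof.

**Lemma B.1.** *For each $n$, let $\xi_1,\dots,\xi_K$ be random variables, let $\mathcal H_m\supset\sigma(\xi_1,\dots,\xi_{m-1})$, and let $Q_m$ be deterministic laws. If $\sum_m\mathbb EH^2(\mathcal L(\xi_m\mid\mathcal H_m),Q_m)\to0$, then $d_{\rm TV}(\mathcal L(\xi),\bigotimes_mQ_m)\to0$.*

*Proof.* By convexity we may take $\mathcal H_m=\sigma(\xi_1,\dots,\xi_{m-1})$. Let $P_m$ be the conditional law of $\xi_m$, and put $\eta_m=\sqrt{\mathrm dQ_m/\mathrm dP_m}(\xi_m)-1$, using the absolutely continuous part of $Q_m$. The conditional mean of $\eta_m$ is $-H^2(P_m,Q_m)/2$, and its conditional second moment is at most $H^2(P_m,Q_m)$. So $\sum\eta_m$ and $\sum\eta_m^2$ tend to zero in probability. Hence the likelihood ratio $\prod(1+\eta_m)^2$ tends to one in probability. ∎

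For the second lemma, fix $L$. For each $n$, let $\Xi_i=(X_i,W_i)\in\mathbb N_0^L\times[-1,1]^L$ be finitely many independent vectors with sum $(O,W)$. Let $E=y^0+dW$, with $y^0$ deterministic, and define $\bar O,\bar E,\bar\mu,\hat\mu$ coordinatewise as before. Suppose that $N\le\nu\le N^2$, that $\sigma^2:=\nu d^2\to\infty$, and that $\sigma^2=o(N)$. Consider the following conditions.

- **(S1)** $\mathbb P(\Xi_i\ne0)\le1/4$, $\sum_i\mathbb E[e^{|X_i|}-1]\le CN$, $\sum_i\mathbb P(W_i\ne0)\le C\nu$, and $\bar O_l\asymp\bar E_l\asymp N$.
- **(S2)** $\operatorname{Var}(\theta\cdot O+\omega\cdot W)\ge c(N|\theta|^2+\nu|\omega|^2)$ for all $\theta,\omega$.
- **(S3)** $\mathcal L(\Xi_i)\ge\sum_l\epsilon_{il}G_l$, with $\epsilon_{il}\ge0$ and $\sum_i\epsilon_{il}\ge cN$ for each $l$. Here $G_l$ is the law of $(\mathbf e_l,-\beta\mathbf e_l-\sum_{l'>l}\mathbf e_{l'})$, with $\beta$ uniform on $[0,1/2]$.
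- **(S4)** The variable $V=O_L-\bar\mu_LE_L$ has absolute correlation at most $CN^{-1/2}$ with every linear combination of $(O_l,E_l)_{l<L}$.

**Lemma B.2.** *Assume (S1)–(S4). Put $Q=\mathcal N(\bar\mu_L,\operatorname{Var}V/\bar E_L^2)$ and*
$$
\tau^2=\min_{\kappa\in\mathbb Z^L,\ \kappa_L\ne0}\ \min_{\theta\in\mathbb R^L}\operatorname{Var}\Big(\theta\cdot O+\sum_l\kappa_l\bar\mu_lE_l\Big).
$$
*Then $\tau^2\asymp\sigma^2$ and*
$$
H^2\big(\mathcal L(\hat\mu),\ \mathcal L(\hat\mu_1,\dots,\hat\mu_{L-1})\otimes Q\big)\le C\frac{(\log N)^{2L+4}}N+e^{-(4\pi^2-o(1))\tau^2}.
$$
*For given $N,\nu,d$, the bound is uniform over arrays satisfying the conditions with the same constants.*

*Proof.* By (S1) and (S2), the variance in (S2) is of order $\varrho^2:=N|\theta|^2+\nu|\omega|^2$. In particular,
$$
\min_\theta\operatorname{Var}(\theta\cdot O+\omega\cdot E)\asymp\sigma^2|\omega|^2, \tag{6}
$$
which gives $\tau^2\asymp\sigma^2$. Put $\ell=\log N$.

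*Step 1: a local limit theorem.* We use the classical Fourier method [5]. Let $\varphi=\prod\varphi_i$ be the characteristic function of $(O,W)$ at $\xi=(\theta,\omega)\in[-\pi,\pi]^L\times\mathbb R^L$. By (S1), $\operatorname{Re}\varphi_i\ge1/2$ and
$$
\sum_i\mathbb E|\xi\cdot\Xi_i|^q\le C\min\big(\varrho^qN^{1-q/2},\ |\xi|^{q-2}\varrho^2\big),\qquad q=3,4 .
$$
Let $c_1,c_2,c_3$ be the first three cumulants of $\xi\cdot(O,W)$, so that $|c_3|\le C\varrho^3N^{-1/2}$. For $|\xi|\le\epsilon_0$, a small constant, Taylor expansion of the $\log\varphi_i$ gives
$$
\big|\varphi-e^{\mathrm ic_1-c_2/2}(1-\mathrm ic_3/6)\big|\le CN^{-1}(\varrho^4+\varrho^6)e^{-c\varrho^2}.
$$

Now let $|\xi|\ge\epsilon_0$. The continuous function $\sum_l\int(1-\cos(\xi\cdot u))\,G_l(\mathrm du)$ vanishes only at $\xi=0$ and is bounded below for large $|\omega|$. So it is at least $c$ on this region. The atom at zero gives $|\varphi_i|^2\le1-\frac32\mathbb E[1-\cos(\xi\cdot\Xi_i)]$. By (S3), therefore, $|\varphi|\le e^{-cN}$.

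To obtain an integrable transform, realise each $\Xi_i$ as a mixture that uses $G_l$ with probability $\epsilon_{il}$. Let $A$ be the event that every $G_l$ is used at least twice, so that $\mathbb P(A^c)\le Ce^{-cN}$. The transform $\varphi_A$ of the law restricted to $A$ satisfies
$$
|\varphi_A-\varphi|\le Ce^{-cN},\qquad|\varphi_A|\le\prod_l\min(1,16\,\omega_l^{-2}).
$$
On $|\xi|\ge\epsilon_0$, take the geometric mean of the two resulting bounds on $|\varphi_A|$, with weights $1/4$ and $3/4$. This shows that $\int_{|\xi|\ge\epsilon_0}|\varphi_A|\le Ce^{-cN}$.

Let $\phi$ be the normal density with the mean and covariance of $(O,W)$. Let $z$ be its standardised argument and $\phi_0\asymp(N\nu)^{-L/2}$ its maximum. By Fourier inversion and $\nu\le N^2$, the restricted law has a density $f$ on $\mathbb Z^L\times\mathbb R^L$ with
$$
|f-\phi|\le CN^{-1/2}(1+|z|^3)\phi+C\phi_0/N .
$$
On $T=\{|z|\le\ell\}$ this implies $(\sqrt f-\sqrt\phi)^2\le C(\ell^6\phi+\phi_0)/N$. The set $T$ has measure $O(\ell^{2L}/\phi_0)$, and Bernstein's inequality gives $\mathbb P((O,W)\notin T)\le Ce^{-c\ell^2}$. Hence
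$$
H^2(\mathcal L(O,W),\phi1_T)\le C\ell^{2L+4}/N .
$$

*Step 2: passing to ratios.* From now on, $\phi(o,y)$ is the corresponding normal density for $(O,E)$. Products and quotients of vectors are coordinatewise. Let $\mathcal X$ be a cube centred at $\bar\mu$ with side $C\ell/\sqrt N$, large enough that $o/y\in\mathcal X$ on $T$. For $x\in\mathcal X$, put
$$
F(o,x)=\phi(o,o/x)\prod_l\frac{\bar E_l}{x_l},\qquad g(x)=\sum_{o\in\mathbb Z^L}F(o,x).
$$
The substitution $y=o/x$ has Jacobian $\prod y_l/x_l$, and $y_l/\bar E_l=1+O(\ell/\sqrt N)$ on $T$. Where $|z|>\ell$, we have
$$
F\le N^Ce^{-\ell^2/4}e^{-c|o-\bar O|^2/N}.
$$
So this part of $F$ has mass $O(1/N)$, whether the coordinates of $o$ are summed or integrated. Consequently $H^2(\mathcal L(\hat\mu),g)\le C\ell^{2L+4}/N$.

*Step 3: Poisson summation.* For fixed $x$, the function $F(\cdot,x)$ is proportional to the conditional density of $O$ given $O-xE=0$ under the normal law $\phi$. Its covariance matrix $\Sigma_x$ therefore satisfies
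$$
\kappa^\top\Sigma_x\kappa=\min_{\eta\in\mathbb R^L}\operatorname{Var}\big((\kappa-\eta)\cdot O+\eta\cdot(xE)\big).
$$
The choice $\eta=\kappa$ bounds this by $C\sigma^2|\kappa|^2$. By (S2) and $\sigma^2=o(N)$, the minimiser then has $|\eta-\kappa|=o(|\kappa|)$, so that $\eta x=\kappa\bar\mu+o(|\kappa|)$. Now (6) gives, uniformly in $x\in\mathcal X$ and $\kappa\in\mathbb Z^L$,
$$
\kappa^\top\Sigma_x\kappa\ge c\sigma^2|\kappa|^2,\qquad\text{and}\qquad\kappa^\top\Sigma_x\kappa\ge(1-o(1))\tau^2\quad\text{if }\kappa_L\ne0 . \tag{7}
$$

Define $g_0$ like $g$, but with $o_L$ integrated over $\mathbb R$. Let $\hat F$ be the Fourier transform in $o$. Poisson summation gives
$$
g=\sum_{\kappa\in\mathbb Z^L}\hat F(\kappa),\qquad g_0=\sum_{\kappa_L=0}\hat F(\kappa),\qquad|\hat F(\kappa)|=\hat F(0)\,e^{-2\pi^2\kappa^\top\Sigma_x\kappa}.
$$
By (7) and $\sigma\to\infty$, we have $g=(1+o(1))\hat F(0)$. For the terms with $\kappa_L\ne0$, apply the first bound in (7) to an arbitrarily small fraction of the exponent and the second bound to the rest. This yields $|g-g_0|\le g\,e^{-(2\pi^2-o(1))\tau^2}$, and so
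$$
H^2(g,g_0)\le\int\frac{(g-g_0)^2}{g}\le e^{-(4\pi^2-o(1))\tau^2}.
$$

*Step 4: factorisation.* Put $u=(o_l,o_l/x_l)_{l<L}$, and let $\phi_1$ be the corresponding marginal of $\phi$. Let $\pi(u,x_L)$ be the density at zero of $O_L-x_LE_L$ given $u$, under $\phi$. Then
$$
g_0(x)=\sum_{o_1,\dots,o_{L-1}}\phi_1(u)\prod_{l<L}\frac{\bar E_l}{x_l}\cdot\bar E_L\,\pi(u,x_L).
$$
By Step 2, the terms in which $u$ has standardised norm above $\ell$ have total mass $O(1/N)$.

For the other terms, write $O_L-x_LE_L=V-(x_L-\bar\mu_L)E_L$. The standard deviation of $V$ is of order $\sqrt N$, and that of $(x_L-\bar\mu_L)E_L$ is $O(\ell)$. By (S4), the conditional mean given $u$ is $-(x_L-\bar\mu_L)\bar E_L+O(\ell^2)$, and the conditional standard deviation is $\sqrt{\operatorname{Var}V}+O(\ell)$. Thus $\bar E_L\pi(u,x_L)$ equals the density of $Q$ at $x_L$ times $1+O(\ell^3/\sqrt N)$.

The law $Q$ has mass $O(1/N)$ outside the last side of $\mathcal X$. Hence $H^2(g_0,P_1\otimes Q)\le C\ell^6/N$ for some finite measure $P_1$ on $\mathbb R^{L-1}$.

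Steps 2–4 bound $H(\mathcal L(\hat\mu),P_1\otimes Q)$. Taking marginals gives the same bound for $H(\mathcal L(\hat\mu_1,\dots,\hat\mu_{L-1}),P_1)$, and the triangle inequality finishes the proof. ∎
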